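# Extension complexity of 2-integer continuous knapsack polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra and Constantino described the 2-integer continuous knapsack polyhedron and the integer single node flow polyhedron with two arcs. For coefficients bounded by $2^L$, their results give formulations with $O(L)$ inequalities. We show that, when additional variables are allowed, the number of inequalities needed in the worst case is $\Theta(L^{1/3})$. The upper bound holds for the mixed integer hull of every pointed polyhedron with two integer variables, a fixed number of constraints and integer data bounded by $2^L$. The lower bound allows arbitrary real coefficients in the formulation. It is proved by counting, and it also holds for almost all instances in which the larger weight is a large prime and the right-hand side is about its square.

*Keywords:* Mixed integer programming; Extended formulations; Knapsack polyhedra; Nonnegative rank

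## 1. Introduction

Sets with two integer variables are among the few mixed integer models whose convex hull is known for arbitrary coefficients. Building on the algorithm of Hirschberg and Wong [2], Agra and Constantino [1] obtained all facets of the convex hulls of

$$Y=\{(y_1,y_2,s)\in\mathbb N_0^2\times\mathbb R_+ : a_1y_1+a_2y_2\le D+s\}$$

and

$$Z=\{(x_1,x_2,y_1,y_2,s)\in\mathbb R_+^2\times\mathbb N_0^2\times\mathbb R_+ : x_1+x_2\le D+s,\ x_1\le a_1y_1,\ x_2\le a_2y_2\},$$

where $a_1,a_2,D$ are positive integers and $D>\max\{a_1,a_2\}$. Their description was later used by Dash, Günlük and Wolsey [3] for sets with bounded continuous variables. As in [1], we write $Q=\operatorname{conv}(Y)$ and

$$Q_\le=\operatorname{conv}(Y_\le),\qquad Y_\le=\{(y_1,y_2)\in\mathbb N_0^2: a_1y_1+a_2y_2\le D\}.$$

If the data are at most $2^L$, these polyhedra have $O(L)$ facets and extreme points. It is observed in [1] that the list of extreme points gives an extended formulation of $Q$, which therefore has $O(L)$ inequalities.

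In this paper we determine how far this size can be reduced. The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. We prove that

$$\max_{a_1,a_2,D\le 2^L}\operatorname{xc}(Q)=\Theta(L^{1/3}),$$

and the same for $Q_\le$ and $\operatorname{conv}(Z)$. In the original variables, $\Theta(L)$ inequalities may be necessary. Our bounds count inequalities and not the bits of their coefficients, and the constant in the upper bound is large.

The closest earlier results concern general polygons. Shitov [4] showed that an $n$-gon has extension complexity $O(n^{2/3})$, which gives $O(L^{2/3})$ for $Q_\le$. Kwan, Sauermann and Zhao [5] proved $O(\sqrt n)$ for polygons inscribed in a circle. Fiorini, Rothvoß and Tiwary [6] proved the lower bounds $\Omega(\sqrt n)$ for generic polygons and $\Omega(\sqrt{n/\log n})$ for certain integer polygons. Their arguments choose the vertices freely and do not apply to a polygon determined by three integers. For $Q_\le$ we know of no earlier lower bound beyond the $\Omega(\log L)$ obtained by counting faces, and regular polygons show that a logarithmic size can suffice [7]. The answer $L^{1/3}$ lies far above this logarithm. It also lies below the square root of the worst-case number of vertices, so no bound valid for all polygons can give it.

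In Section 2 we consider the extreme points near one corner of the linear relaxation. We obtain a formulation of size $O(h)$, where $h\approx L^{1/3}$, as follows:

(i) divide the points into $O(h^2)$ blocks, each determined by three of its points and $O(h)$ bits;

(ii) store these data in a constant number of tables, each of which costs $O(h)$ inequalities, and decode a block with $O(h)$ further inequalities;

(iii) absorb the resulting error terms in the large slacks between different blocks.

Step (ii) combines the reflections of Ben-Tal and Nemirovski [7] with the idea of extracting many bits from one coefficient, known from neural networks [10]. Step (iii) develops the method of [4,5], in which a matrix that is correct on the diagonal blocks is subtracted from the slack matrix.

In Section 3 we extend the bound to mixed integer sets. Finally, in Section 4, we prove the lower bounds. There we count sign vectors of polynomials, as Hrubeš and Talebanfard [8] did to obtain a cube root bound for polytopes separating subsets of the Boolean cube.

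## 2. Extended formulation of a 2-integer corner set

Logarithms are to base 2, and $[\,\cdot\,]$ applied to a statement is 1 if it is true and 0 otherwise. The nonnegative rank $\operatorname{rk}_+(S)$ of a matrix $S$ is the least number of nonnegative vectors whose cone contains all columns of $S$.

**Remark 1.** We use the following known facts.

(a) The nonnegative rank is invariant under transposition. It is subadditive under sums and under partitions of the rows or columns. It does not increase when rows or columns are repeated or multiplied by nonnegative numbers.

(b) The extension complexity of a polytope of positive dimension is the nonnegative rank of the matrix of slacks of its facet inequalities at its vertices [11].

(c) For polytopes $P_i$ we have $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$ [12]. Extension complexity is subadditive under Minkowski sums. It does not increase on passing to a face or an affine image, and it increases by at most one when an inequality is added.

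A *chain* is a sequence of points $v_j=(x_j,z_j)$, $j=1,\dots,N$, with positive coordinates such that

$$x_{j+1}\ge 2x_j,\qquad z_j\ge 2z_{j+1}.$$

Let $\alpha_ix+\beta_iz=1$ be the line through $v_i$ and $v_{i+1}$. The *edge matrix* of the chain is $S_{ij}=\alpha_ix_j+\beta_iz_j-1$.

**Lemma 2.** *For every chain,*

$$\frac1{2x_{i+1}}\le\alpha_i\le\frac1{x_{i+1}},\qquad \frac1{2z_i}\le\beta_i\le\frac1{z_i},\tag{1}$$

*and $S_{ij}>0$ for $j\notin\{i,i+1\}$.*

**Proof.** We have $\alpha_i=(z_i-z_{i+1})/(x_{i+1}z_i-x_iz_{i+1})$. The numerator is at least $z_i/2$, and the denominator lies between $x_{i+1}(z_i-z_{i+1})$ and $x_{i+1}z_i$. The bounds on $\beta_i$ are symmetric. By (1), $\alpha_ix_j\ge1$ for $j>i+1$ and $\beta_iz_j\ge1$ for $j<i$. □

Thus all points of a chain are vertices of its convex hull, and no three are collinear. The only edge without a row in $S$ joins $v_1$ to $v_N$, so this hull has extension complexity at most $\operatorname{rk}_+(S)+2$.

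First we prove an auxiliary bound that does not use integrality. It follows the rescaling method of [5].

**Proposition 3.** (a) *Consider a chain of $N$ points and finitely many inequalities $\alpha x+\beta z\ge1$, with $\alpha,\beta\ge0$, that are valid for it. Their slack matrix has nonnegative rank $O(\sqrt N)$.*

(b) *Any $N'$ rows of the edge matrix of a chain form a matrix of nonnegative rank $O(\sqrt{N'})$.*

**Proof.** (a) Assume $N\ge2$ and let $m=\lceil\sqrt N\rceil$. Divide the chain into consecutive groups of $m$ points. The columns left over cost at most $m$. We treat the odd and the even groups separately, so consider the subchain formed by one of these two families.

The convex hull of the subchain plus $\mathbb R_+^2$ is described by its edge inequalities and two bounds on the variables. By Farkas' lemma, it suffices to bound the nonnegative rank of its edge matrix, at an additional cost of 3. At most $m$ edges join different groups, and we set their rows aside.

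Renumber the groups of the subchain consecutively. Let $(x_{g,k},z_{g,k})$ be point $k$ of group $g$, and put $\theta_g=z_{g,m}/(8x_{g,m})$. At least two points of the original chain lie between successive groups. Hence

$$x_{g+1,1}\ge8x_{g,m},\qquad z_{g,m}\ge 8z_{g+1,1},\qquad 8\theta_g\le \frac{z_{g,k}}{x_{g,k}}\le\frac{\theta_{g-1}}8,\tag{2}$$

whenever the indices exist. Define weights by $w_{1,k}=1$ and $w_{g+1,k}=w_{g,k}\theta_gx_{g+1,k}/z_{g,k}$. For $g<g'$,

$$\frac{w_{g',k}}{w_{g,k}}=\theta\,\frac{x_{g',k}}{z_{g,k}},\qquad\text{where }\ \theta=\prod_{l=g}^{g'-1}\theta_l\prod_{l=g+1}^{g'-1}\frac{x_{l,k}}{z_{l,k}}\in[\theta_{g'-1},\theta_g]\tag{3}$$

by (2).

Consider an edge $(\alpha,\beta)$ of group $g$ and the column $(x',z')=(x_{g',k},z_{g',k})$. Put $(x,z)=(x_{g,k},z_{g,k})$ and $\lambda=w_{g',k}/w_{g,k}$. Subtract $\lambda(\alpha x+\beta z-1)$ from this entry. The subtracted matrix is nonnegative, and its columns with the same $k$ are proportional. So its nonnegative rank is at most $m$. The remainder is

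$$\alpha x'+\beta z'-1-\lambda(\alpha x+\beta z-1).\tag{4}$$

By (1), $(\alpha,\beta)$ lies in the rectangle

$$\left[\frac1{2x_{g,m}},\frac1{x_{g,1}}\right]\times\left[\frac1{2z_{g,1}},\frac1{z_{g,m}}\right].$$

We show that (4) is nonnegative on this whole rectangle. It is zero if $g'=g$.

*Case 1.* $g'>g$. By (3), $\lambda\le z_{g,m}x'/(8x_{g,m}z)$. Thus $\lambda x\le x'/8$ and $\lambda\beta z\le x'/(8x_{g,m})\le\alpha x'/4$. Also $\alpha x'\ge4$ by (2). Hence (4) is positive.

*Case 2.* $g'<g$. By (2) and (3), $\lambda\le z'/(\theta_{g-1}x)\le x_{g,1}z'/(8z_{g,1}x)$. Thus $\lambda z\le z'/8$ and $\lambda\alpha x\le z'/(8z_{g,1})\le\beta z'/4$. Also $\beta z'\ge4$. Again (4) is positive.

Since (4) is affine in $(\alpha,\beta)$, the remainder rows of group $g$ are convex combinations of four nonnegative rows, one for each corner. The remainder therefore has nonnegative rank at most $4m$.

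(b) By (1), $\beta_{i+2}\ge2\beta_i$ and $\alpha_i\ge2\alpha_{i+2}$. So the selected pairs $(\beta_i,\alpha_i)$ with $i$ of a fixed parity form a chain. Each $v_j$ defines a valid inequality for that chain. Apply (a) to both parities and transpose. □

Now let $\Gamma\subseteq\mathbb Z^2$ be a translate of a two-dimensional lattice of determinant $\Delta$. We call a point $(x,z)\in\Gamma$ with $x,z>0$ *isolated* if it is the only point of $\Gamma$ in $[0,2x]\times[0,2z]$. The use of such boxes to study extreme points goes back to Hayes and Larman [9].

**Lemma 4.** *Let $v_1,\dots,v_N$ be distinct isolated points, ordered by their first coordinate.*

(i) *They form a chain.*

(ii) *For $i<j<k$, twice the area of the triangle $v_iv_jv_k$, divided by $\Delta$, is an integer between $1$ and $x_k/x_i$.*

(iii) *If $j'\ge j+4$, then*

$$\min\left\{\frac{x_{j'}}{x_j},\frac{z_j}{z_{j'}}\right\}\ge\max\left\{\frac{x_{j'-2}}{x_{j+2}},\frac{z_{j+2}}{z_{j'-2}}\right\}.$$

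**Proof.** Since $v_j$ is not in the box of $v_{j+1}$, we have $z_j>2z_{j+1}$. Since $v_{j+1}$ is not in the box of $v_j$, we then have $x_{j+1}>2x_j$. This proves (i).

Minkowski's theorem, applied to the box centred at $v_i$, gives $x_iz_i\le\Delta$. Twice the area in (ii) is a positive multiple of $\Delta$. The triangle lies in $[0,x_k]\times[0,z_i]$, so this number is at most $x_kz_i\le\Delta x_k/x_i$. This proves (ii), and also

$$x_iz_i\le\Delta\le x_{i+2}z_i.$$

Consequently $z_j/z_{j'}\ge x_{j'}/x_{j+2}$ and $x_{j'}/x_j\ge z_j/z_{j'-2}$. Now (iii) follows from the monotonicity of the coordinates. □

Next we describe how data are stored and decoded. Let $\mathcal B\subseteq\{1,\dots,m\}^2$ be a set of *addresses*. For $B=(\sigma,\tau)$ and $B'=(\sigma',\tau')$ put

$$d(B,B')=[\sigma\ne\sigma']+[\tau\ne\tau'].$$

Let $\mathcal C$ be a cone generated by finitely many nonnegative functions on $\mathcal B$. For $K>0$, a function $f:\mathcal B\to\mathbb R$ is *$K$-controlled* if, for every $B'\in\mathcal B$, both functions

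$$B\mapsto Kd(B,B')\pm\bigl(f(B)-f(B')\bigr)$$

belong to $\mathcal C$. One may think of the generators as the inequalities of a linear system that forces the value of $f$ once the address is fixed.

Adding the two functions gives $d(\cdot,B')\in\mathcal C$. So the property is preserved when $K$ or $\mathcal C$ is enlarged. If $f_i$ is $K_i$-controlled, then $c_0+\sum c_if_i$ is controlled with any positive constant that is at least $\sum|c_i|K_i$.

**Lemma 5.** (i) *A function $f:\mathcal B\to[0,H]$ becomes $H$-controlled after adding $3m$ generators.*

(ii) *Any functions $b_1,\dots,b_n:\mathcal B\to\{0,1\}$ all become $5\cdot4^n$-controlled after adding a total of $6m+4n$ generators.*

(iii) *Let $f$ be $K$-controlled with $|f|\le H$, and let $b:\mathcal B\to\{0,1\}$ be $K'$-controlled. Then $bf$ becomes $(K+HK')$-controlled after adding four generators.*

**Proof.** In each part the generators are independent of $B'$. In the verification we fix $B'$ and write $d=d(\cdot,B')$.

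*Proof of* (i). Extend $f$ by zero to $\{1,\dots,m\}^2$. Then $Hd\pm(f-f(B'))$ is the sum of

$$H[\sigma\ne\sigma']\pm\bigl(f(\sigma,\tau)-f(\sigma',\tau)\bigr)\quad\text{and}\quad H[\tau\ne\tau']\pm\bigl(f(\sigma',\tau)-f(\sigma',\tau')\bigr).$$

Both are nonnegative. The first is specified by $\sigma'$ and a sign, and we take these $2m$ functions as generators. The second depends on $B$ only through $\tau$, so it lies in the cone of the $m$ indicators of the values of $\tau$.

*Proof of* (ii). Define functions $u_0=0$ and $u_k=(2b_k-1)(2^{k-1}+u_{k-1})$. By induction, $|u_k|=2^{k-1}+u_{k-1}\in[1,2^k-1]$, so $b_k$ gives the sign of $u_k$. Write $u_k'=u_k(B')$ and $e_k=[b_k\ne b_k(B')]$. Then

$$(u_k-u_k')^2=(u_{k-1}-u_{k-1}')^2+4|u_k'||u_k|e_k,$$

and therefore

$$(u_n-u_n')^2=4\sum_{k=1}^n|u_k'||u_k|e_k.\tag{5}$$

Add the $4n$ generators $b_k$, $1-b_k$, $(|u_k|-1)b_k$ and $(|u_k|-1)(1-b_k)$. Since $e_k$ is $b_k$ or $1-b_k$, (5) shows that $(u_n-u_n')^2-e_k\in\mathcal C$ for each $k$.

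Apply (i) to $u_n+2^n\in[0,2^{n+1}]$ and to $u_n^2\in[0,4^n]$. The function $(u_n-u_n')^2=u_n^2-2u_n'u_n+(u_n')^2$ is then $5\cdot4^n$-controlled and vanishes at $B'$. Hence $5\cdot4^nd-(u_n-u_n')^2\in\mathcal C$. By addition, $5\cdot4^nd-e_k\in\mathcal C$, and so also $5\cdot4^nd+e_k\in\mathcal C$. Finally, $b_k-b_k(B')$ is $e_k$ or $-e_k$.

*Proof of* (iii). Add $b(H\pm f)$ and $(1-b)(H\pm f)$, the slacks of the McCormick inequalities [13]. With $e=[b\ne b(B')]$,

$$HK'd\pm ef=H(K'd-e)+e(H\pm f)\in\mathcal C.$$

The difference $bf-b(B')f(B')$ equals $ef$ if $b(B')=0$, and it equals $f-f(B')-ef$ if $b(B')=1$. □

Notice that the cost in (ii) is $O(m+n)$, whereas one table for each bit would cost $O(mn)$. The next proposition uses this saving to recover whole blocks of points. We identify a block with its address.

**Proposition 6.** *There is an absolute integer constant $\kappa\ge4$ with the following property. Let $h$ be a positive integer, $m\le3h$ and $K=2^{\kappa h}$. Suppose that each $B\in\mathcal B$ is a nonempty set of isolated points contained in $[\xi_B,2^h\xi_B]\times[\zeta_B,2^h\zeta_B]$. Then there are a cone with $O(h)$ generators and $O(h)$ triples $(\hat x_k,\hat z_k,\omega_k)$ of $K$-controlled functions, with values in $[1,K]$, such that:*

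(i) *for all $k$ and $B$ there is a point $(x,z)$ of $B$ with*

$$\hat x_k(B)=\omega_k(B)\,x/\xi_B,\qquad \hat z_k(B)=\omega_k(B)\,z/\zeta_B;$$

(ii) *every point of every block is represented in this way for some $k$.*

**Proof.** Let $v_1,\dots,v_n$ be the points of a block $B$, so $n\le h+1$. Put $V_j=(x_j/\xi_B,z_j/\zeta_B,1)$. By Cramer's rule and Lemma 4(ii), for $j\le n-3$,

$$\delta_{j,0}V_{j+3}=\delta_{j,1}V_j+\delta_{j,2}V_{j+1}+\delta_{j,3}V_{j+2},$$

where the $\delta_{j,l}$ are integers of absolute value at most $x_{j+3}/x_j$ and $\delta_{j,0}\ge1$. Thus left multiplication by

$$M_j=\begin{pmatrix}0&\delta_{j,0}&0\\0&0&\delta_{j,0}\\\delta_{j,1}&\delta_{j,2}&\delta_{j,3}\end{pmatrix}$$

transforms the rows $V_j,V_{j+1},V_{j+2}$ into $\delta_{j,0}$ times the rows $V_{j+1},V_{j+2},V_{j+3}$. By telescoping,

$$\sum_j\log(x_{j+3}/x_j)\le3h.\tag{6}$$

We perform these multiplications one binary digit at a time on a pair $(G,F)$ of $3\times3$ matrices. Initially $F=0$ and $G$ has rows $V_1,V_2,V_3$, with the last point repeated if $n<3$. For $j=1,\dots,n-3$, write

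$$M_j=\sum_{l=0}^{l_j}2^lM_{j,l},\qquad l_j=\lfloor\log(x_{j+3}/x_j)\rfloor,$$

where $M_{j,l}$ has entries in $\{-1,0,1\}$, and do the following.

*Step 1:* For $l=l_j,\dots,0$, set $(G,F)\leftarrow(G,\,2F+M_{j,l}G)$.

*Step 2:* Set $(G,F)\leftarrow(F,0)$.

By (6) there are at most $5h$ assignments. Append identity assignments so that there are exactly $5h$ for every block. Our triples are the three rows of $G$ at the times $t=0,\dots,5h$, viewed as functions of $B$. Each such row is $\omega V_j$ for some $j$, with $1\le\omega\le2^{3h}$ by (6), and every $j$ occurs. This proves (i) and (ii), with values in $[1,2^{4h}]$.

It remains to control these functions. Assignment $t$ multiplies the $6\times3$ matrix formed by $G$ and $F$ by a $6\times6$ matrix with entries in $\{-1,0,1,2\}$. So all entries of $G$ and $F$ stay bounded by $H=2^h12^{5h}$ in absolute value.

Write each entry of each multiplier as $-1+b+2b'$, where $b$ and $b'$ are 0–1 functions of $B$. There are $360h$ such functions. By Lemma 5(ii), $O(h)$ generators make them all $K'$-controlled with $K'=2^{O(h)}$. By Lemma 5(i), $O(h)$ generators make the initial entries $K_0$-controlled with $K_0=2^h$.

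An entry at time $t$ is a sum of six terms $-f+bf+2b'f$, where $f$ is an entry at time $t-1$. By Lemma 5(iii), a constant number of new generators makes all these entries $K_t$-controlled, where

$$K_t=24K_{t-1}+18HK'.$$

Hence $K_{5h}=2^{O(h)}$, and $O(h)$ generators have been used in all. □

Now we are ready to prove the upper bound for one corner.

**Theorem 7.** *Let $L\ge1$. The convex hull of any set of isolated points of $\Gamma$ in $[1,2^L]^2$ has extension complexity $O(L^{1/3})$, with an absolute constant.*

**Proof.** With $\kappa$ as in Proposition 6, put

$$h=\max\{4,\lceil L^{1/3}\rceil\},\quad K=2^{\kappa h},\quad\gamma=2\kappa+1,\quad\Lambda=2^{\gamma h},\quad R=2^{h^2}.$$

Since $\gamma,h\ge4$,

$$\Lambda\ge5K^2,\qquad R^{\gamma-2}\ge\Lambda^2.\tag{7}$$

The numbers $\ell_j=\log(x_j/z_j)$ increase along the chain and lie in $[-h^3,h^3]$. For $w>0$, partition the points into *$w$-cells* according to the value of $\lfloor\ell_j/w\rfloor$, and number the nonempty cells consecutively. Within a cell, each coordinate varies by a factor less than $2^w$.

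**Claim 1.** *If $j<j'$ and the numbers of the $w$-cells of $v_j$ and $v_{j'}$ differ by at least $2\gamma+5$, then $x_{j'}/x_j$ and $z_j/z_{j'}$ are both at least $2^{\gamma w}$.*

*Proof of Claim 1:* The cell numbers of $v_{j+2}$ and $v_{j'-2}$ differ by at least $2\gamma+1$. So $\ell_{j'-2}-\ell_{j+2}\ge2\gamma w$, and the maximum in Lemma 4(iii) is at least $2^{\gamma w}$.

Call the $h$-cells *blocks* and the $h^2$-cells *groups*. There are at most $m=2h+1$ groups, and each is a union of at most $h$ blocks. Give a block the address $(\sigma,\tau)$ if it is block $\tau$ of group $\sigma$.

Classify the blocks by the residues modulo $2\gamma+5$ of their cell number and of the number of their group. There is a constant number of classes, so by Remark 1(c) it suffices to consider one class. Let $\mathcal B$ be its set of addresses, and let $S$ be the edge matrix of the chain formed by its points.

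There are $O(h^2)$ edges joining different blocks. By Proposition 3(b), their rows have nonnegative rank $O(h)$. From now on we consider only the other rows.

Let $\xi_B$ and $\zeta_B$ be the smallest first and second coordinates in block $B$. For $B,B'\in\mathcal B$ define

$$W_{p,q}(B,B')=p\left(\frac{\xi_{B'}}{\xi_B}-1\right)+q\left(\frac{\zeta_{B'}}{\zeta_B}-1\right)-3Kd(B,B').$$

**Claim 2.** *For fixed $p,q\in[1/K,K]$, the matrix $W_{p,q}$ is nonnegative and has nonnegative rank at most $5m$.*

*Proof of Claim 2:* Let $\xi^\sigma$ and $\zeta^\sigma$ be the smallest coordinates in group $\sigma$. For $(\sigma,\tau)\notin\mathcal B$, define $\xi_{\sigma,\tau}=\Lambda R\xi^\sigma$ and $\zeta_{\sigma,\tau}=\Lambda R\zeta^\sigma$. For $B=(\sigma,\tau)$ and $B'=(\sigma',\tau')$ in $\mathcal B$, we have $W_{p,q}=W^1+W^2$, where

$$W^1=p\left(\frac{\xi_{\sigma,\tau'}}{\xi_B}-1\right)+q\left(\frac{\zeta_{\sigma,\tau'}}{\zeta_B}-1\right)-3K[\tau\ne\tau'],$$

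$$W^2=p\,\frac{\xi_{B'}-\xi_{\sigma,\tau'}}{\xi_B}+q\,\frac{\zeta_{B'}-\zeta_{\sigma,\tau'}}{\zeta_B}-3K[\sigma\ne\sigma'].$$

If $\tau=\tau'$, then $W^1=0$. Otherwise one of the two ratios in $W^1$ is at least $\Lambda$, by Claim 1 or by the definition for unused addresses. So $W^1\ge\Lambda/K-5K\ge0$. A column of $W^1$ depends only on $\tau'$, which gives $\operatorname{rk}_+(W^1)\le m$.

For fixed $\sigma$ and $B'$, regard $W^2$ as an affine function of $(1/\xi_B,1/\zeta_B)$. This point lies in

$$\left[\frac1{R\xi^\sigma},\frac1{\xi^\sigma}\right]\times\left[\frac1{R\zeta^\sigma},\frac1{\zeta^\sigma}\right].$$

If $\sigma'=\sigma$, the function is zero. Otherwise Claim 1 gives $\xi_{B'}\ge R^\gamma\xi^\sigma$ or $\zeta_{B'}\ge R^\gamma\zeta^\sigma$. Also $\xi_{\sigma,\tau'}\le\Lambda R\xi^\sigma$ and $\zeta_{\sigma,\tau'}\le\Lambda R\zeta^\sigma$. Hence, on the whole rectangle, the function is at least

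$$R^{\gamma-1}/K-2K\Lambda R-3K,$$

which is nonnegative by (7). Using the four corners for each $\sigma$, we obtain $\operatorname{rk}_+(W^2)\le4m$. This proves the claim.

Apply Proposition 6 to $\mathcal B$. Consider a row $i$ whose edge lies in block $B$, and put $\hat\alpha=\alpha_i\xi_B$ and $\hat\beta=\beta_i\zeta_B$. By (1), both lie in $[2^{-h-1},1]\subseteq[1/K,1]$. For each column $j$, with block $B'$, fix an index $k$ that represents $v_j$. Write $d=d(B,B')$. Expanding gives

$$\omega_k(B')S_{ij}=S^1_{ij}+S^2_{ij}+S^3_{ij},\tag{8}$$

where

$$\begin{aligned}
S^1_{ij}={}&\hat\alpha\,\hat x_k(B)+\hat\beta\,\hat z_k(B)-\omega_k(B),\\
S^2_{ij}={}&\hat\alpha\bigl(Kd+\hat x_k(B')-\hat x_k(B)\bigr)+\hat\beta\bigl(Kd+\hat z_k(B')-\hat z_k(B)\bigr)\\
&+\bigl(Kd+\omega_k(B)-\omega_k(B')\bigr)+(2-\hat\alpha-\hat\beta)Kd,\\
S^3_{ij}={}&W_{\hat\alpha\hat x_k(B'),\,\hat\beta\hat z_k(B')}(B,B').
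\end{aligned}$$

The entry $S^1_{ij}$ is a positive multiple of the slack of edge $i$ at a point of $B$, so it is nonnegative. It depends on $j$ only through $k$. Thus $\operatorname{rk}_+(S^1)=O(h)$.

For a fixed column, $Kd$ and the three expressions of the form $Kd+\cdots$ in $S^2$ are functions of $B$ that belong to the cone of Proposition 6. Their multipliers are nonnegative and depend only on the row. Thus $\operatorname{rk}_+(S^2)=O(h)$.

Finally, write $(\hat\alpha,\hat\beta)$ as a convex combination of the corners of $[1/K,1]^2$, with weights depending only on $i$. Write $(\hat x_k(B'),\hat z_k(B'))$ as a convex combination of the corners of $[1,K]^2$, with weights depending only on $j$. The entry $S^3_{ij}$ is affine in each of these two pairs. So $S^3$ is a sum of 16 matrices, each obtained from a matrix of Claim 2 by repeating rows and columns and multiplying them by nonnegative numbers. Thus $\operatorname{rk}_+(S^3)\le80m$.

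The factor $\omega_k(B')$ in (8) is positive and depends only on the column. Hence $\operatorname{rk}_+(S)=O(h)$. □

## 3. Mixed integer sets with two integer variables

In this section we reduce the general case to Theorem 7. First consider a triangle, which covers $Q_\le$.

**Proposition 8.** *Let $L\ge1$, and let $T$ be a triangle defined by three inequalities with integer data of absolute value at most $2^L$. If $\operatorname{conv}(T\cap\mathbb Z^2)$ has $n\ge1$ vertices, its extension complexity is $O(\min\{\sqrt n,L^{1/3}\})$.*

**Proof.** At most six vertices lie on the boundary of $T$. The others have positive barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ with respect to $T$.

At most three of these have all coordinates below $1/2$. Otherwise two of them, $u$ and $v$, have their smallest coordinate in the same position, say the third. Their first two coordinates then lie in $(1/4,1/2)$. We may assume $\lambda_3(u)\ge\lambda_3(v)$. Then the integer point $2u-v$ belongs to $T$, so $u$ is not a vertex.

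Now consider the interior vertices with $\lambda_1\ge1/2$. The other two positions are similar. Use as coordinates $(x,z)$ the slacks of the inequalities defining the sides $\lambda_2=0$ and $\lambda_3=0$. This maps $\mathbb Z^2$ onto a translate $\Gamma\subseteq\mathbb Z^2$ of a lattice, and the vertices considered satisfy $1\le x,z\le2^{O(L)}$.

For such a vertex, $2\lambda_2+2\lambda_3\le1$, so the box $[0,2x]\times[0,2z]$ lies in the image of $T$. A second point of $\Gamma$ in this box and its reflection would have $(x,z)$ as their midpoint. Hence the vertex is isolated. The result follows from Theorem 7, Lemma 4(i), Proposition 3(a) and Remark 1(c). □

**Theorem 9.** *Fix $m$ and let $L\ge1$. Let $P\subseteq\mathbb R^2\times\mathbb R^q$ be a pointed polyhedron defined by $m$ inequalities with integer data of absolute value at most $2^L$. Then*

$$\operatorname{xc}\bigl(\operatorname{conv}(P\cap(\mathbb Z^2\times\mathbb R^q))\bigr)=O(L^{1/3}),$$

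*where the constant depends only on $m$.*

**Proof.** Denote the hull by $P_I$ and assume that it is nonempty. We have $q+2\le m$. By Cramer's rule, the vertices of $P$ have entries bounded by $2^{O(L)}$, and its characteristic cone $C$ is generated by a constant number of integer vectors with the same bound. Subtracting integer multiples of these vectors, we write every mixed integer point of $P$ as a vector of $C$ plus a mixed integer point $(y,w)\in P$ with $y$ in a fixed square $E$ of side $2^{O(L)}$.

For fixed $y$, the set $\{w:(y,w)\in P\}$ is pointed, and its directions give vectors of $C$. So we may also assume that $w$ is a vertex of this set. Then $w=w_J(y)$, where $w_J$ is the affine function obtained by solving for $w$ a nonsingular subsystem $J$ of $q$ constraints at equality. Put $P_J=\{y\in E:(y,w_J(y))\in P\}$. Since $C$ has integer generators, $P_I+C=P_I$. Therefore

$$P_I=\operatorname{conv}\Bigl(\bigcup_J\{(y,w_J(y)):y\in P_J\cap\mathbb Z^2\}\Bigr)+C.$$

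There is a constant number of sets $J$. If $P_J$ has dimension less than two, its integer hull has at most two vertices. Otherwise $P_J$ is the union of a constant number of triangles on its own vertices, and each is defined by integer data bounded by $2^{O(L)}$. Apply Proposition 8 and Remark 1(c), noting that $\operatorname{xc}(C)\le m$. □

Theorem 9 applies to $Q$ and $\operatorname{conv}(Z)$. It also applies to the other sets considered in [1], including those with coefficients of mixed signs or bounds on the integer variables.

## 4. Lower bounds for 2-integer knapsack polyhedra

In this section we show that the exponent $1/3$ cannot be reduced.

**Remark 10.** The polygon $Q_\le$ is affinely equivalent to the face $s=0$ of $Q$, and to the face $s=0$, $x_1=a_1y_1$, $x_2=a_2y_2$ of $\operatorname{conv}(Z)$. Hence every lower bound on $\operatorname{xc}(Q_\le)$ holds for these two polyhedra as well.

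We use the following form of Warren's bound (see [14, Theorem 6.2.1]): $t$ real polynomials of degree at most $g\ge1$ in $\nu$ variables attain at most $(50gt)^\nu$ sign vectors in $\{-,0,+\}^t$.

An *$M$-polygon* is a list $v_0,\dots,v_N$, $N\ge2$, of the vertices of a convex polygon in cyclic order with the following property. For $0\le k\le N-3$, the points $v_k,\dots,v_{k+3}$ satisfy a nontrivial affine dependence with integer coefficients in $[-M,M]$. Two lists are *equivalent* if an affine bijection maps one to the other, term by term.

**Lemma 11.** *For integers $r\ge3$ and $M\ge1$, the $M$-polygons of extension complexity at most $r$ form at most $(2^rM)^{O(r^2)}$ equivalence classes, over all $N$.*

**Proof.** Take a formulation with $r$ inequalities and eliminate its equations. Since the polygon is bounded, we may also factor out the lineality space. The polygon is then the image, under an affine map $\pi$, of a pointed polyhedron $\{w\in\mathbb R^e:Aw\le b\}$ with $e\le r$. For fixed $e$, regard the at most $3r^2$ entries of $(A,b,\pi)$ as variables.

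For a set $I$ of $e$ rows, let $\delta_I=\det A_I$ and $w_I=A_I^{-1}b_I$. The entries of $\delta_Iw_I$ are polynomials of degree at most $r$. Consider the following expressions, each multiplied by the determinants needed to clear its denominators:

(i) $\delta_I$ and the entries of $b-Aw_I$, for every $I$;

(ii) the signed area of $\pi(w_{I_0}),\pi(w_{I_1}),\pi(w_{I_2})$, for every triple of sets;

(iii) both coordinates of $\sum_{l=0}^3\mu_l\pi(w_{I_l})$, for every quadruple of sets and every integer vector $\mu\in[-M,M]^4$.

These are $2^{O(r)}M^4$ polynomials of degree $O(r)$. They attain at most $(2^rM)^{O(r^2)}$ sign vectors.

Every vertex of the polygon is $\pi(w_I)$ for some feasible basis $I$. Record $e$, the sign vector, and one such basis for each of $v_0$ and $v_1$. The number of records is still $(2^rM)^{O(r^2)}$. We show that a record determines the equivalence class.

The signs in (i) identify the feasible bases. Those in (ii) and (iii) give the orientations and coincidences of their images. This determines which images are vertices of the convex hull and which vertices are adjacent. So the record determines $N$ and the bases representing each $v_k$.

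From (iii) we then read an affine dependence among $v_k,\dots,v_{k+3}$ for each $k$. No three vertices are collinear, so the coefficient of $v_{k+3}$ is nonzero. By induction, the record determines the affine coordinates of every vertex with respect to $v_0,v_1,v_2$. □

Next we construct many inequivalent knapsack polygons, using the classical recurrence for continued fractions with minus signs. Let $N\ge2$ and let $b_1,\dots,b_N\ge3$ be integers. Define $u_k=(c_k,d_k)$ by

$$u_0=(1,0),\qquad u_1=(1,1),\qquad u_{k+1}=b_ku_k-u_{k-1}\quad(1\le k\le N).\tag{9}$$

Both coordinates increase strictly from $k=1$ on, and $c_kd_{k+1}-c_{k+1}d_k=1$ for all $k$. Set

$$a_1=d_{N+1},\qquad a_2=c_{N+1},\qquad D=a_2d_N=a_1c_N-1.\tag{10}$$

Notice that $D>\max\{a_1,a_2\}$.

**Proposition 12.** *For the data (10), the vertices of $Q_\le$, in cyclic order, are the origin and the points $v_k=(c_N-c_k,d_k)$, $k=0,\dots,N$.*

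**Proof.** Substitute $(c,d)=(c_N-y_1,y_2)$. The knapsack constraint becomes $a_1c-a_2d\ge1$. The slopes of $u_0,\dots,u_{N+1}=(a_2,a_1)$ increase strictly, so $u_0,\dots,u_N$ satisfy it. Thus $v_k\in Y_\le$.

Every point of $Y_\le$ gives a nonzero integer vector $(c,d)$ in the cone of $u_0$ and $u_{N+1}$. Each pair $u_j,u_{j+1}$ is a basis of $\mathbb Z^2$, so $(c,d)$ is a nonnegative integer combination of some such pair.

For $0\le k<N$, let $f_k$ be the linear form with $f_k(u_k)=f_k(u_{k+1})=1$. Applying (9) in both directions and using $b_j\ge3$, we get $f_k(u_j)\ge2$ for all other $j$. Hence $f_k(c,d)\ge1$ is valid for $Y_\le$ and tight at $v_k$ and $v_{k+1}$.

The segments $[v_k,v_{k+1}]$, together with $[0,v_0]$ and $[v_N,0]$ on the axes, therefore lie on distinct supporting lines. They form a closed curve, which is the boundary of $Q_\le$. □

**Example 13.** For $(b_1,\dots,b_4)=(3,4,3,4)$, the vectors $u_2,\dots,u_5$ are $(2,3)$, $(7,11)$, $(19,30)$ and $(69,109)$. We obtain the constraint $109y_1+69y_2\le2070$, and $Q_\le$ has the vertices

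$$(0,0),\ (18,0),\ (18,1),\ (17,3),\ (12,11),\ (0,30).$$

In general, $b_k\in\{3,4\}$ gives $N+2$ facets with data at most $2^{4N}$. So the bound $O(L)$ on the number of facets is attained.

**Theorem 14.** *Let $L\ge16$ and $n\ge6$ be integers. Among the instances with $\max\{a_1,a_2\}<D\le2^L$ for which $Q_\le$ has at most $n$ vertices, the maximum of $\operatorname{xc}(Q_\le)$ is*

$$\Theta\bigl(\min\{\sqrt n,\,L^{1/3}\}\bigr).$$

*Without the restriction on the vertices, the maxima of $\operatorname{xc}(Q_\le)$, $\operatorname{xc}(Q)$ and $\operatorname{xc}(\operatorname{conv}(Z))$ are all $\Theta(L^{1/3})$.*

**Proof.** The upper bounds are Proposition 8 and Theorem 9. For the lower bound, put $N=\min\{n-2,\lfloor L/4\rfloor\}\ge4$ and $\ell=\lfloor L/(4N)\rfloor\ge1$. Then $N\ell\ge L/8$.

Consider all instances (10) with $b_k\in\{3,\dots,2^\ell+2\}$. Since $b_k\le4^\ell$, we have $D\le4^{2N\ell}\le2^L$. Each $Q_\le$ has $N+2\le n$ vertices. Let $r$ be the largest of their extension complexities.

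The polygon with vertices $v_0,\dots,v_N$ is obtained from $Q_\le$ by adding one inequality, so it has extension complexity at most $r+1$. The list is equivalent to $u_0,\dots,u_N$. With $b=b_{k+1}$ and $b'=b_{k+2}$, the identity

$$(b'-2)(u_k-bu_{k+1}+u_{k+2})-(b-2)(u_{k+1}-b'u_{k+2}+u_{k+3})=0$$

is a nontrivial affine dependence with coefficients bounded by $bb'\le16^\ell$. So the list is a $16^\ell$-polygon.

Its equivalence class and $b_1$ determine $u_0,\dots,u_N$, and hence $b_2,\dots,b_{N-1}$. Thus at least $2^{(N-2)\ell}$ classes occur. By Lemma 11,

$$N\ell/2\le(N-2)\ell=O(r^3+r^2\ell).$$

If $\ell\le r$, this gives $r=\Omega(L^{1/3})$. Otherwise it gives $r=\Omega(\sqrt N)$. In both cases $r=\Omega(\min\{\sqrt n,L^{1/3}\})$. For the last assertion take $n=L$ and use Remark 10. □

Finally, we show that the lower bound is not confined to specially constructed coefficients.

**Theorem 15.** *There is an absolute constant $c>0$ with the following property. Let $a_1$ be a sufficiently large prime and put $r=\lfloor c(\log a_1)^{1/3}\rfloor$. Then $\operatorname{xc}(Q_\le)>r$ for all but a fraction $O(2^{-r}\log^2a_1)$ of the integer pairs $(a_2,D)$ with*

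$$1\le a_2\le a_1,\qquad a_1^2<D\le a_1^2+a_1.$$

**Proof.** Write $a=a_1$, $T=2^r$ and $U=32T^2$, and choose $(a_2,D)$ uniformly. In the coordinates $(x,z)=(y_2,D-a_1y_1-a_2y_2)$, the integer points become

$$\Gamma=\{(x,z)\in\mathbb Z^2:a_2x+z\equiv D\pmod a\},$$

a translate of a lattice of determinant $a$. Let $\Gamma_+=\Gamma\cap\mathbb N_0^2$. The set $Y_\le$ becomes $\{(x,z)\in\Gamma_+:a_2x+z\le D\}$. Call the instance *regular* if $a_2\ne a$ and the following conditions hold:

(a) every point of $\Gamma_+$ satisfies $(x+1)(z+1)>a/T$;

(b) $\Gamma_+$ meets $[0,p)\times[0,q)$ for all $p,q\in\{1,2,4,\dots\}$ with $p,q\le a$ and $pq\ge Ta$.

There are $O(a\log a/T)$ points of $\mathbb N_0^2$ with $(x+1)(z+1)\le a/T$. Each belongs to $\Gamma$ with probability $1/a$, so (a) fails with probability $O(\log a/T)$.

Since $a$ is prime, the residues of $D-a_2x$ modulo $a$, for $0\le x<a$, are uniform and pairwise independent. So the number of points of $\Gamma_+$ in a rectangle of (b) has mean $pq/a\ge T$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/T$. There are $O(\log^2a)$ rectangles. Hence the instance is regular with probability $1-O(\log^2a/T)$.

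Consider a regular instance. The set $\Gamma$ is invariant under translation by $a\mathbb Z^2$, and $\Gamma_+$ meets both axes. Thus the vertices of $\operatorname{conv}(\Gamma_+)$ can be listed as $v_j=(x_j,z_j)$, $j=0,\dots,N$, with

$$0=x_0<\dots<x_N<a,\qquad a>z_0>\dots>z_N=0.$$

They satisfy $a_2x_j+z_j<D$, so they correspond to points of $Y_\le$.

No point of $\Gamma_+$ has both $x<x_{j+1}/2$ and $z<z_j/2$, since it would violate the inequality of the edge $v_jv_{j+1}$. Apply (b) to the largest powers of two not exceeding $\lceil x_{j+1}/2\rceil$ and $\lceil z_j/2\rceil$. This gives

$$x_{j+1}z_j<16Ta.\tag{11}$$

Combining (11) with (a) at $v_j$ and at $v_{j+1}$, we obtain

$$x_{j+1}+1\le U(x_j+1),\qquad z_j+1\le U(z_{j+1}+1).\tag{12}$$

For large $a$ we have $x_N+1>a/T>U$, so $N\ge2$.

Twice the area of a triangle among $v_k,\dots,v_{k+3}$ is a positive multiple of $a$. By (11) and (12), it is at most

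$$x_{k+3}z_k\le2U^2x_{k+1}z_k\le U^3a.$$

By Cramer's rule, $v_0,\dots,v_N$ is a $U^3$-polygon. It is the part of $\operatorname{conv}(\Gamma_+)$ on or below the line $v_0v_N$, and hence also the corresponding part of the image of $Q_\le$. So its extension complexity is at most $\operatorname{xc}(Q_\le)+1$.

The equivalence class of this polygon, together with $x_1$ and $x_2$, determines every $x_j$, because $x_0=0$. Similarly, the class, $z_{N-1}$ and $z_{N-2}$ determine every $z_j$. By (12), these four numbers have at most $U^6$ possible combinations of values. The vertices in turn determine the instance, since $D\equiv z_0$ and $a_2x_1\equiv z_0-z_1$ modulo $a$.

By Lemma 11, the number of regular instances with $\operatorname{xc}(Q_\le)\le r$ is therefore at most

$$U^6\,(2^{r+1}U^3)^{O(r^2)}=2^{O(r^3)}.$$

For a small enough $c$ this is at most $a$, whereas there are $a^2$ instances in all. □

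By Theorem 9 and Remark 10, for a fraction of these instances tending to one as $a_1\to\infty$, each of $Q_\le$, $Q$ and $\operatorname{conv}(Z)$ has extension complexity $\Theta((\log D)^{1/3})$.
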